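\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\ath}{\alpha^{\mathrm{theory}}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{The price of decentralization in the small-signal stability of lossless power grids with voltage droop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized stability conditions ignore the cycles of a power grid, and it has been unclear how much stability this gives away. We prove converse theorems for lossless grids of any size and topology, with passive grid-forming devices, $V$--$q$ droop, and line angles of at most $\gamma<\pi/2$. One stress index $\zeta$ governs the answer. If $\zeta<1$, stability can be verified with one number per bus. If $\zeta>1$, no local test can verify it without unique bus names or global information. Every stable operating point without phase winding has $\zeta<8/\cos\gamma$, and the constant $8$ is optimal. For the total droop that such an operating point needs, the known bus-by-bus bound is necessary up to a correction of fourth order in $\gamma$, whose constant we find exactly. At flat voltage and $\gamma=30^\circ$, central tuning saves less than $0.5\%$. Finally, for a class of quadratic droop laws the same bound is the sharp threshold for uniqueness. After an arbitrarily small relaxation, it admits grids with exponentially many stable operating points, all with the same set points, no winding, nearly nominal voltages and small line angles.
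\end{abstract}

\section{Introduction}

Conditions for the small-signal stability of power networks have been studied for decades \cite{bergen,schiffer}. As grid-forming inverters multiply, interest has moved to conditions that each bus can check for itself \cite{yang,huang,haeberle,wang}. Niehues, Delabays, B\"uttner and Hellmann \cite{niehues} found a particularly explicit one. Each device must respond passively in complex frequency, and its voltage droop must exceed a bound computed from the adjacent lines.

Before such a rule enters a grid code, one should know what it costs. A meshed grid is stabilized by its cycles, which the rule does not see, and this effect could in principle grow with the size of the grid. Simulations suggest that the cost is small. In \cite{niehues}, the local bound almost coincides with the true threshold of the IEEE 14-bus system. Ba\v{c}i\'c et al.\ \cite{bacic} obtained an exact criterion, which is the sum of a local matrix and a nonlocal cycle correction. In three test cases they found that the correction is not small and yet hardly moves the stability boundary. The same gap appears in the study of convex energy functions by Dvijotham, Low and Chertkov \cite{dlc}, who left its analysis open.

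Other converse results concern different questions. Pates and Mallada \cite{pates} proved a maximality property of their criterion for frequency control. Peng and Liu \cite{peng} define a price of decentralization through the information available to a certificate. Necessary conditions for the third-order machine model are given in \cite{shara}. We know of no earlier bound on the gap in \cite{niehues,bacic,dlc} that is uniform over all networks.

In this paper we prove such bounds, with optimal constants. We identify the operating points that local tests can certify, bound how far beyond them stability can extend, and show that the rule of \cite{niehues} nearly minimizes the total droop. We also show that relaxing the rule has a nonlinear cost. At fixed voltage magnitudes, operating points with line angles below $\pi/2$ are determined by their winding numbers \cite{delabays,jafarpour}. With voltage droop, this can fail for stable operating points as soon as the bound is weakened.

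Several tools come from elsewhere. Covering graphs as an obstruction to local computation go back to Angluin \cite{angluin}, and were applied to positive definiteness by Ruozzi and Tatikonda \cite{ruozzi}. Our test perturbations are modulated by the phases of the operating point. They are modeled on the Eckhaus instability \cite{eckhaus}, and are related to the trigonometric test vectors used for Kuramoto networks \cite{ling}.

\section{Statement of the main results}

Consider a connected lossless grid with static lines $e=(n,m)$ of susceptance $b_e=b_{nm}>0$, and an operating point with voltages $v_n=V_ne^{j\varphi_n}$, $V_n>0$. We write $K_e=b_eV_nV_m$ and let $\delta_e=\delta_{nm}$ be the principal value of $\varphi_n-\varphi_m$. Throughout,
\begin{equation}
|\delta_e|\le\gamma<\pi/2\qquad\text{for all lines, where }\gamma>0 .
\end{equation}
The operating point has \emph{no winding} if the $\delta_e$ add up to zero around each cycle, as they do in normal operation. We then choose real phases with $\delta_{nm}=\varphi_n-\varphi_m$, and call $\Theta=\max_n\varphi_n-\min_n\varphi_n$ the \emph{spread}. The spread may be arbitrarily large.

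The devices are those of \cite{niehues}. With $\varrho_n=\dot V_n/V_n$, $\omega_n=\dot\varphi_n$ and a droop coefficient $\alpha_n\in\mathbb R$, their linear response to the injected powers is
\begin{equation}\label{eq:device}
\begin{bmatrix}\varrho_n\\ \omega_n\end{bmatrix}
=-\bm T_n(s)\begin{bmatrix}\Delta q_n+\alpha_n\Delta V_n\\ \Delta p_n\end{bmatrix}.
\end{equation}
Each $\bm T_n$ is assumed to be real-rational, proper and internally stable, with $\bm T_n+\bm T_n^\dagger\succ0$ on the imaginary axis. We call the operating point \emph{stable} if all eigenvalues of the linearized grid have negative real part, apart from a simple zero for the uniform phase shift. The local bound of \cite{niehues} reads
\begin{equation}\label{eq:bound}
\alpha_n\ \ge\ \ath_n:=2\sum_{m\sim n}b_{nm}\Big(\frac{V_m}{\cos\delta_{nm}}-V_n\Big).
\end{equation}

To measure the distance from this bound, let
\begin{equation}
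r_n=V_n\Big(\alpha_n-2\sum_{m\sim n}b_{nm}(V_m-V_n)\Big)
\end{equation}
be the droop reserve that bus $n$ would have at zero line angles. For a nodal vector $\bm w$ put $w_e^\pm=w_n\pm w_m$, and write $[x]_+=\max(x,0)$. We collect the restoring and the destabilizing terms in
\begin{align}
\cR(\bm w)&=\sum_n[r_n]_+w_n^2+\sum_eK_e(w_e^-)^2,\\
\cD(\bm w)&=\sum_n[-r_n]_+w_n^2+\sum_eK_e(\sec\delta_e-1)(w_e^+)^2 .
\end{align}
The \emph{stress index} is
\begin{equation}
\zeta=\max_{\bm w\ne\bm 0}\ \cD(\bm w)/\cR(\bm w)
\end{equation}
if some $r_n$ is positive, and $\zeta=\infty$ otherwise.

In a \emph{local test}, all buses run the same algorithm. Each starts from its own device data, voltage and line data, together with an auxiliary label. It exchanges messages along its lines for finitely many rounds, and then accepts or rejects. Messages and labels may be of any size, and the labels may be supplied by a central planner, but they are not guaranteed to be distinct. The test is \emph{sound} if, for every grid and labeling, acceptance by all buses implies stability.

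\begin{theorem}[Price of decentralization]\label{thm:main}
Under the assumptions above, the following hold.
\begin{enumerate}
\item[(a)] We have $\zeta<1$ if and only if there are labels $w_n>0$ with
\begin{equation}\label{eq:weighted}
\alpha_n>\ath_n+\sum_{m\sim n}\frac{b_{nm}V_m}{\cos\delta_{nm}}\Big(\frac{w_m}{w_n}-1\Big)\quad\text{for all }n,
\end{equation}
and the operating point is then stable. If $\zeta>1$, no sound local test accepts it.
\item[(b)] Every stable operating point without winding satisfies
\begin{equation}\label{eq:eight}
\zeta<\frac{8}{\cos\gamma},
\end{equation}
and, if $\Theta\gamma^3<3$, also
\begin{equation}\label{eq:spread}
\zeta<\frac{1+\Theta^2}{1-\Theta\gamma^3/3}.
\end{equation}
With arbitrary winding, \eqref{eq:eight} holds with $8.5$ in place of $8$.
\item[(c)] The constant $8$ is optimal. For all $\gamma,\epsilon>0$ there is a stable planar grid of maximum degree three, with $V_n=1$, $\alpha_n\ge0$ and no winding, for which $\zeta>8-\epsilon$.
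\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The sufficiency in (a) is not new. It restates the matrix condition of \cite{dlc,bacic}, and $\bm w=\bm 1$ gives the strict form of \eqref{eq:bound}. The rest of the theorem is the converse. Local certification ends at $\zeta=1$, and no arrangement of cycles extends stability beyond a constant multiple of this value.

The grids in (c) concentrate their droop at some buses and leave others without any. This does not reduce the total amount of droop, as the next result shows. Define
\begin{equation}
\kappa(\gamma)=\Big(\frac{\tan\gamma-\gamma}{\tan\gamma+\gamma}\Big)^2=\frac{\gamma^4}{36}+O(\gamma^6),
\qquad
\cQ=4\sum_eK_e\sin\delta_e\tan\delta_e .
\end{equation}

\begin{theorem}[Total droop]\label{thm:budget}
Every stable operating point without winding satisfies
\begin{equation}\label{eq:budget}
\sum_n\alpha_nV_n>\sum_n\ath_nV_n-\kappa(\gamma)\,\cQ .
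\end{equation}
For every $\gamma$, the constant $\kappa(\gamma)$ is the smallest possible.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:budget}.
\end{proof}

The last result concerns the nonlinear steady state. Let each bus have a fixed active power set point and a static droop law
\begin{equation}\label{eq:law}
q_n=Q_n(V_n)=c_n+I_nV_n-\beta_nV_n^2,\qquad I_n\ge0,
\end{equation}
so that $\alpha_n=-Q_n'(V_n)$. This class contains constant reactive power, droop in $V^2$, and the law $q=V(E_f-V)/X$ of the third-order machine model. Operating points are counted up to a uniform phase shift.

\begin{theorem}[Threshold for uniqueness]\label{thm:unique}
Assume droop laws of the form \eqref{eq:law}.
\begin{enumerate}
\item[(a)] At most one stable operating point without winding satisfies \eqref{eq:bound} at every bus.
\item[(b)] For every $\epsilon\in(0,1/2)$ there is a $C$ with the following property. For every $k\ge1$, some planar grid of maximum degree three with at most $Ck$ buses has at least $2^k$ stable operating points without winding. Each of them satisfies, at all buses and lines,
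\[
|V_n-1|<\epsilon,\qquad|\delta_e|<\epsilon,\qquad\alpha_n>0,\qquad\alpha_n\ge(1-\epsilon)\ath_n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

Part (a) is the convexity argument of \cite{dlc}, adapted to \eqref{eq:law}. Our contribution is (b). Several stable solutions were previously found in lossy feeders under reversed power flow \cite{nguyen}. Here the grid is lossless, and the solutions meet arbitrarily tight voltage and angle limits.

Section~\ref{sec:concrete} applies these results to concrete situations, Section~\ref{sec:lossy} treats a uniform $R/X$ ratio, and Section~\ref{sec:discussion} discusses the limitations. The appendices contain the proofs.

\section{Concrete systems}\label{sec:concrete}

\subsection{Grids tuned to the local bound}

In the first experiment of \cite{niehues}, all inverters but one are set to $\ath$. The remaining coefficient is lowered until stability is lost, at a value $\alpha_n^{\rm crit}$. Every $\alpha_n>\ath_n$ is stable, by \eqref{eq:Ups} and Lemma~\ref{lem:index} below. In any lossless grid without winding, Theorem~\ref{thm:budget} therefore gives
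\begin{equation}
0\le V_n\big(\ath_n-\alpha_n^{\rm crit}\big)\le\kappa(\gamma)\cQ .
\end{equation}
The constant is about $2.6\cdot10^{-5}$ at $10^\circ$, $4.4\cdot10^{-4}$ at $20^\circ$ and $2.4\cdot10^{-3}$ at $30^\circ$. The bound is on the absolute error. This agrees with the observation in \cite{niehues} that relative deviations show only where $\alpha_n^{\rm crit}$ is close to zero.

The mechanism is Kirchhoff's voltage law. Under a uniform voltage sag, a line keeps its active flow if its angle grows in proportion to $\tan\delta_e$. A cycle resists the sag only to the extent that these changes fail to add up to zero around it. The $\delta_e$ do add up to zero, so only the cubic remainders $\tan\delta_e-\delta_e$ contribute. The cycle correction of \cite{bacic} is thus of order $\gamma^2$ as a matrix, but of order $\gamma^6$ on the uniform sag.

If all $V_n$ are equal, then $\sum_n\ath_nV_n=4\sum_eK_e(\sec\delta_e-1)\ge\cQ/2$. Every stabilizing choice of coefficients then obeys
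\begin{equation}
\sum_n\alpha_n>\big(1-2\kappa(\gamma)\big)\sum_n\ath_n .
\end{equation}
At $30^\circ$, full knowledge of the grid saves less than $0.5\%$ of the droop.

\subsection{Transfer limits}

Suppose all $r_n\ge0$, as is the case for flat voltages and nonnegative droop. Keep $V_n$ and $\alpha_n$ fixed and multiply all phases by $\lambda\in[0,1]$. The Taylor coefficients of the secant are nonnegative, so $\sec\lambda\delta-1\le\lambda^2(\sec\delta-1)$. The new index is therefore at most $\lambda^2\zeta$.

\begin{cor}
If all $r_n\ge0$ and $(\bm V,\bm\varphi)$ is stable without winding, then $(\bm V,\lambda\bm\varphi)$ passes the test \eqref{eq:weighted} whenever $\lambda^2\le(\cos\gamma)/8$.
\end{cor}

For small line angles, the stable transfer at fixed voltages thus exceeds the locally certified transfer by a factor of at most about $\sqrt8$. The ladder in Appendix~\ref{app:main} attains this factor in the limit. It consists of a long corridor without droop, weakly tied to a strong parallel corridor. By \eqref{eq:spread}, a large gain requires a large spread. For $\Theta=20^\circ$ and $\gamma=10^\circ$ we have $\zeta<1.123$, which corresponds to $6\%$ in the angles.

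\subsection{Regions with too little droop}

A violation of \eqref{eq:bound} does not by itself prove instability. The following condition does. For a set $U$ of buses, let $K_{\partial U}$ be the sum of $K_e$ over the lines leaving $U$. Let $L_U$ be the sum of $4K_e(1-\cos\delta_e)$ over the lines inside $U$.

\begin{cor}\label{cor:region}
An operating point without winding is not stable if some set $U$ satisfies $0<2K_{\partial U}\le L_U$ and
\begin{equation}
\sum_{n\in U}r_n\le L_U-\sqrt{8K_{\partial U}L_U}.
\end{equation}
\end{cor}

\begin{proof}
In Lemma~\ref{lem:master}, take $\bm w$ to be the indicator of $U$ and $1-t=\sqrt{2K_{\partial U}/L_U}$.
\end{proof}

To leading order in the angles, $L_U$ is the reserve that \eqref{eq:bound} demands for the lines inside $U$. The square root limits the help that the rest of the grid can give. If the condition holds, no retuning of devices outside $U$, within the class \eqref{eq:device}, stabilizes the operating point.

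\section{Lossy lines}\label{sec:lossy}

Let all lines have the same ratio $R/X=\tan\nu$, and let $b_e$ be the modulus of the admittance. Then $e^{j\nu}(p_n+jq_n)$ is exactly the injection of the lossless grid with susceptances $b_e$. All our results therefore hold for devices, set points and droop laws formulated in these rotated powers, as proposed in \cite{niehues}. They make no statement about unrotated droop or about different $R/X$ ratios.

\section{Discussion and Conclusion}\label{sec:discussion}

For lossless grids with passive devices, the decentralized droop condition is necessary as well as sufficient, up to losses that we have bounded for all topologies. In the absence of winding, the worst loss in the stress index is a factor of $8$ at small line angles, and it vanishes with the spread. The loss in total droop is of fourth order in the line angles. Relaxing the bound uniformly can therefore save very little droop, while any relaxation forfeits the guarantee of a unique stable operating point.

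The results have limits. Lines are static, and the $V$--$q$ droop is exact. The impossibility in Theorem~\ref{thm:main}(a) does not cover tests that use unique bus names to recognize cycles. We have not determined the optimal constant in the presence of winding, nor the exact dependence of the worst case on $\gamma$ and $\Theta$. Theorem~\ref{thm:unique} does not cover the linear droop law, for which $I_n<0$. Its examples have a large spread, and their operating points lie close together when $\epsilon$ is small.

\appendices

\section{Preliminaries and linear form}

The injections are $p_n=\sum_mK_{nm}\sin\delta_{nm}$ and $q_n=\sum_m(b_{nm}V_n^2-K_{nm}\cos\delta_{nm})$. They are the derivatives of $\frac12\sum_eb_e|v_n-v_m|^2$ with respect to $\varphi_n$ and $\ln V_n$. Put $f_n=\Delta V_n/V_n$ and $\psi_n=\Delta\varphi_n$. The inputs in \eqref{eq:device} are then obtained from $(\bm f,\bm\psi)$ by a real symmetric matrix $\bm J$, with quadratic form
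\begin{equation}
H(\bm f,\bm\psi)=\sum_n\Big(\alpha_nV_n+2V_n^2\sum_{m\sim n}b_{nm}\Big)f_n^2
+\sum_eK_e\Big[\cos\delta_e\big((\psi_e^-)^2-(f_e^+)^2\big)+2\sin\delta_e\,\psi_e^-f_e^+\Big].
\end{equation}
Completing the square and using $(f_e^+)^2+(f_e^-)^2=2f_n^2+2f_m^2$ gives
\begin{align}
H&=\Upsilon(\bm f)+\sum_eK_e\cos\delta_e\big(\psi_e^-+\tan\delta_e\,f_e^+\big)^2,\label{eq:H}\\
\Upsilon(\bm f)&:=\sum_n(\alpha_n-\ath_n)V_nf_n^2+\sum_eK_e\sec\delta_e\,(f_e^-)^2=\cR(\bm f)-\cD(\bm f).\label{eq:Ups}
\end{align}
Here $\Upsilon$ is the local matrix of \cite{bacic}. Expanding the square in \eqref{eq:H} gives a second expression,
\begin{equation}\label{eq:H2}
H=\sum_nr_nf_n^2+\sum_eK_e\Big[(f_e^-)^2+(1-\cos\delta_e)(f_e^+)^2+2\sin\delta_e\,\psi_e^-f_e^++\cos\delta_e\,(\psi_e^-)^2\Big].
\end{equation}
We extend $H$ to complex vectors as a Hermitian form. Its value is then the sum of its values on the real and the imaginary part.

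The next lemma is essentially Theorem~1 of \cite{bacic}. We repeat its homotopy argument because we allow $\alpha_n$ of either sign.

\begin{lem}\label{lem:index}
The operating point is stable if and only if $H$ is positive definite modulo the shift $(\bm f,\bm\psi)=(\bm0,\bm1)$.
\end{lem}

\begin{proof}
Let $\bm T=\bigoplus_n\bm T_n$. By internal stability, the eigenvalues with $\Re s\ge0$ are the zeros of $\det(s\bm I+\bm T(s)\bm J)$. Deform $\bm T$ to $\bm T_t=(1-t)\bm T+t\bm I$, $t\in[0,1]$. The zeros with $\Re s\ge0$ stay bounded.

Suppose $s\bm x=-\bm T_t\bm J\bm x$ with $s\neq0$ imaginary, and put $\bm y=\bm J\bm x$. Then $\Re(\bm y^\dagger\bm T_t\bm y)=-\Re(s)\,\bm x^\dagger\bm J\bm x=0$, so $\bm y=\bm0$ and hence $\bm x=\bm0$. The zero at $s=0$ has order $\dim\ker\bm J$ for every $t$, because the compression of $\bm T_t(0)^{-1}$ to $\ker\bm J$ has positive definite Hermitian part. The number of zeros with $\Re s>0$ is thus independent of $t$. At $t=1$ it is the number of negative eigenvalues of $\bm J$.
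\end{proof}

In particular, stability implies $H(\bm f,\bm\psi)>0$ for all complex vectors with $\bm f\ne\bm0$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first derive necessary conditions that contain no cycle terms. We then construct unstable covers, and finally the extremal grids.

\subsection{Modulated perturbations}

\begin{lem}\label{lem:master}
At a stable operating point without winding, for all $t\in[0,1)$ and all real $\bm w\neq\bm0$,
\begin{equation}\label{eq:master}
\sum_nr_nw_n^2+A\sum_eK_e(w_e^-)^2>t\sum_eK_e(1-\cos\delta_e)(w_e^+)^2
\end{equation}
with $A=2/(1-t)$. With arbitrary winding, \eqref{eq:master} holds for $(A,t)=(2,0)$ and for $(A,t)=(3.56,\,0.42)$.
\end{lem}

\begin{proof}
Replacing $w_n$ by $|w_n|$ does not increase the left side or decrease the right side, so assume $\bm w\ge\bm0$. For $y\ge1$ and $\varepsilon\in(0,1]$, take
\begin{equation}
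f_n=w_ne^{j\varepsilon\varphi_n},\qquad\psi_n=jyf_n .
\end{equation}
If there is no winding, or if $\varepsilon=1$, then on a line of angle $\delta$
\begin{equation}
|f^\mp|^2=(w^\mp)^2\pm2w_nw_m(1-\cos\varepsilon\delta),\qquad
\Re\big(\overline{\psi^-}f^+\big)=-2yw_nw_m\sin\varepsilon\delta .
\end{equation}
The bracket in \eqref{eq:H2} becomes
\begin{equation}\label{eq:bracket}
(1+y^2\cos\delta)(w^-)^2+(1-\cos\delta)(w^+)^2-4Gw_nw_m,
\end{equation}
where
\begin{equation}
G=y\sin\delta\sin\varepsilon\delta-\tfrac12(1+y^2)\cos\delta\,(1-\cos\varepsilon\delta).
\end{equation}
Suppose that $G\ge g(1-\cos\delta)$ on every line, for a constant $g\le y^2$. Since $4w_nw_m=(w^+)^2-(w^-)^2\ge0$, the expression \eqref{eq:bracket} is at most
\begin{equation}
(1+y^2)(w^-)^2-(g-1)(1-\cos\delta)(w^+)^2 .
\end{equation}
Then $H>0$ gives \eqref{eq:master} with $A=1+y^2$ and $t=g-1$. It remains to find $g$. As $G$ is even, let $\delta\ge0$.

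Without winding, choose $\varepsilon=2y/(1+y^2)$. Convexity of the tangent gives
\[
1-\cos\varepsilon\delta=\sin\varepsilon\delta\,\tan\tfrac{\varepsilon\delta}2\le\varepsilon\sin\varepsilon\delta\,\tan\tfrac\delta2 ,
\]
and concavity of the sine gives $\sin\varepsilon\delta\ge\varepsilon\sin\delta$. Hence
\begin{equation}
G\ge y\sin\varepsilon\delta\,\big(\sin\delta-\cos\delta\tan\tfrac\delta2\big)
=y\sin\varepsilon\delta\,\tan\tfrac\delta2\ge y\varepsilon(1-\cos\delta).
\end{equation}
We may take $g=2y^2/(1+y^2)\le y^2$. Then $t=(y^2-1)/(y^2+1)$ ranges over $[0,1)$, and $A=2/(1-t)$.

With arbitrary winding, choose $\varepsilon=1$. Then $G=(1-\cos\delta)\big(y-\frac12(y-1)^2\cos\delta\big)$, so we may take $g=y-\frac12(y-1)^2$. The values $y=1$ and $y=8/5$ give the two stated pairs.
\end{proof}

\subsection{Upper bounds on the stress index}

\begin{proof}[Proof of (b)]
Lemma~\ref{lem:master} with $t=0$ and $\bm w=\bm1$ shows that stability implies $\sum_nr_n>0$. So $\zeta$ is finite. Since $1-\cos\delta_e\ge\cos\gamma\,(\sec\delta_e-1)$, $A\ge1$ and $t\cos\gamma\le1$, inequality \eqref{eq:master} implies
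\begin{equation}
A\,\cR(\bm w)>t\cos\gamma\;\cD(\bm w).
\end{equation}
The pair $(A,t)=(4,\frac12)$ gives \eqref{eq:eight}. With winding we use $3.56/0.42<8.5$.

For \eqref{eq:spread}, shift the phases so that $|\varphi_n|\le\Theta/2$, and take $f_n=w_n$, $\psi_n=-2\varphi_nw_n$. On a line with $d=|\delta_e|$ we have $|\varphi_n+\varphi_m|\le\Theta-d$ and
\[
\psi_e^-+\tan\delta_e\,f_e^+=(\tan\delta_e-\delta_e)w_e^+-(\varphi_n+\varphi_m)w_e^- .
\]
By the Cauchy--Schwarz inequality with weights $d$ and $\Theta-d$, the square of this is at most
\[
\Theta\,\frac{(\tan d-d)^2}{d}\,(w_e^+)^2+\Theta^2(w_e^-)^2 ,
\]
where the first term is read as zero if $d=0$. The number $\sin d-d\cos d=\int_0^dx\sin x\,dx$ is bounded both by $d^3/3$ and by $d(1-\cos d)$. Hence
\[
\cos d\,\frac{(\tan d-d)^2}{d}\le\frac{\gamma^3}{3}(\sec d-1).
\]
Now \eqref{eq:H} yields $0<H\le(1+\Theta^2)\cR(\bm w)-(1-\Theta\gamma^3/3)\cD(\bm w)$.
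\end{proof}

\subsection{The limit of local tests}

\begin{proof}[Proof of (a)]
By \eqref{eq:Ups}, $\zeta<1$ is equivalent to $\Upsilon\succ0$. A symmetric matrix with nonpositive off-diagonal entries is positive definite if and only if it maps some positive vector to a positive vector \cite[Sec.~2.5]{horn}. For $\Upsilon$, this is \eqref{eq:weighted}. Stability then follows from \eqref{eq:H} and Lemma~\ref{lem:index}.

Now let $\zeta>1$. If no $r_n$ is positive, the grid is not stable by (b), and no sound test accepts it. Otherwise there is a $\bm w$ with $\Upsilon(\bm w)<0$. Put $\eta_e=-\tan\delta_e\,w_e^+$, and for a large integer $M$ put $k_e=\lfloor M\eta_e\rfloor$.

Build a grid with buses $(n,i)$, $i\in\mathbb Z/M^2\mathbb Z$. For each line $e=(n,m)$ and each $i$, join $(n,i+k_e)$ to $(m,i)$ with susceptance $b_e$. Give $(n,i)$ the voltage, device, label and line numbering of $n$. Each bus then has the same neighboring voltages as its original, so this is an operating point with the same injections. With $z=e^{2\pi j/M^2}$, take
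\begin{equation}
f_{(n,i)}=w_nz^i,\qquad\psi_{(n,i)}=\frac{M}{2\pi j}\,z^i .
\end{equation}
On the $i$th copy of $e$ we get $f^\pm=(w_e^\pm+O(1/M))z^i$ and $\psi^-=(\eta_e+O(1/M))z^i$. The squares in \eqref{eq:H} therefore tend to zero, and $H/M^2\to\Upsilon(\bm w)<0$. For large $M$, some connected component of the new grid is not stable.

By induction on the rounds, bus $(n,i)$ receives the same messages as bus $n$ in any local test \cite{angluin}. A test that accepts the original grid thus accepts this component, and is not sound.
\end{proof}

\subsection{The extremal ladder}

\begin{proof}[Proof of (c)]
Fix $\delta\in(0,\gamma]$ and put $h=\sec\delta-1$ and $\mu=h/(1+\cos\delta)$. Take a strong path $0',1',\dots,(N+1)'$ with susceptances $B$, and a weak path $0',1,\dots,N,(N+1)'$ with susceptances $1$. For $1\le i\le N$, join $i$ to $i'$ with susceptance $\mu$. All voltage magnitudes are $1$, and both $i$ and $i'$ have phase $i\delta$. The buses $1,\dots,N$ have $\alpha=0$, and the primed buses have $\alpha=B(4h+1)$.

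Remove the phase shift by fixing $\psi_{0'}=0$. Then $H=H_0+BH_1$, with $H_0$ and $H_1$ independent of $B$. By \eqref{eq:H} and \eqref{eq:Ups}, $H_1\ge0$, and its kernel consists of the vectors that vanish on the strong path. So $H\succ0$ for large $B$, provided that $H_0$ is positive definite on this kernel.

Extend a vector in the kernel by zero to all $i\in\mathbb Z$ and take the Fourier transform. By \eqref{eq:H2}, $H_0$ has a $2\times2$ Hermitian symbol at wave number $\xi$. Its diagonal entries are $X+4h\cos\delta$ and $X$, where
\[
X=\mu+2\cos\delta\,(1-\cos\xi)>0 ,
\]
and its off-diagonal entries have modulus $2\sin\delta\,|\sin\xi|$. The determinant is positive at $\xi=0$. For $0<|\xi|\le\pi$, use $\sin^2\xi<2(1-\cos\xi)$ and $\sin\delta\tan\delta=h(1+\cos\delta)$. The determinant then exceeds
\begin{equation}
X^2+4hX\cos\delta-4h(1+\cos\delta)(X-\mu)=(X-2h)^2 .
\end{equation}
The symbol is thus positive definite, and the grid is stable for large $B$.

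The indicator of $\{1,\dots,N\}$ gives
\[
\zeta\ge\frac{4h(N-1)}{N\mu+2}\ \longrightarrow\ 4(1+\cos\delta)\qquad(N\to\infty).
\]
Choosing $\delta$ small completes the proof.
\end{proof}

\textit{Remark:} Take instead $N=1$, omit the rung, and let $\alpha_1<0$. On the kernel of $H_1$ we have $H_0=(\alpha_1+4-2\cos\delta)f_1^2+2\cos\delta\,\psi_1^2$. There are thus stable grids with $\Theta=2\delta$ for which the lower bound $\zeta\ge(|\alpha_1|+2h)/2$ approaches $1+\sin\delta\tan\delta$. Hence the order $\Theta^2$ in \eqref{eq:spread} cannot be improved, and neither can the growth of \eqref{eq:eight} as $\gamma\to\pi/2$.

\section{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

\subsection{The inequality}

Let $\rho_e=\delta_e/\tan\delta_e$, with $\rho_e=1$ if $\delta_e=0$. Then $\rho_e\in[\rho_0,1]$, where $\rho_0=\gamma/\tan\gamma$. Take $\bm f=\bm1$ and $\bm\psi=-2t\bm\varphi$. By \eqref{eq:H} and \eqref{eq:Ups},
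\begin{equation}
0<H=\sum_n(\alpha_n-\ath_n)V_n+4\sum_eK_e\sin\delta_e\tan\delta_e\,(1-t\rho_e)^2 .
\end{equation}
As in Kantorovich's inequality, choose $t=2/(1+\rho_0)$. Then $(1-t\rho_e)^2\le\big(\frac{1-\rho_0}{1+\rho_0}\big)^2=\kappa(\gamma)$, which proves \eqref{eq:budget}.

\subsection{Optimality of the constant}

Take a ring of buses $0,\dots,N$, with $N\ge2$, $V_i=1$ and $\varphi_i=i\gamma/N$. It consists of a path of $N$ lines of angle $\gamma/N$, and a closing line $(N,0)$ of angle $\gamma$. Orient every line so that $\delta_e>0$, and set $b_e=1/\sin\delta_e$. Let $\rho_1$ be the value of $\rho_e$ on the path, and put
\[
t=\frac2{\rho_0+\rho_1},\qquad\vartheta=\frac{\rho_1-\rho_0}{\rho_1+\rho_0}\in(0,1).
\]
Then $1-t\rho_e$ equals $\vartheta$ on the closing line and $-\vartheta$ on the path. Choose
\begin{equation}\label{eq:ringalpha}
\alpha_n=\ath_n-2\sum_{e\ni n}\tan\delta_e\,(1-t\rho_e).
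\end{equation}
At $(\bm f,\bm\psi)=(\bm1,-2t\bm\varphi)$ we have $K_e\cos\delta_e\,(\psi_e^-+\tan\delta_e\,f_e^+)=2(1-t\rho_e)$. These numbers form a circulation on the ring, so $\partial H/\partial\psi_n=0$. By \eqref{eq:ringalpha}, also $\partial H/\partial f_n=0$. The vector therefore lies in $\ker\bm J$.

To show $H\ge0$, we may subtract a multiple of this vector and assume $f_0+f_N=0$. The only negative contribution to \eqref{eq:Ups} comes from the closing line in \eqref{eq:ringalpha}. It equals
\[
-2\vartheta\tan\gamma\,(f_0^2+f_N^2)=-\vartheta\tan\gamma\,(f_N-f_0)^2 ,
\]
and is dominated by the term $(f_N-f_0)^2/(\sin\gamma\cos\gamma)$ of the same line. Thus $H\ge0$, and any increase of all $\alpha_n$ makes the grid stable.

Finally,
\[
\sum_n(\ath_n-\alpha_n)=4\vartheta\gamma\Big(\frac1{\rho_0}-\frac1{\rho_1}\Big),\qquad
\cQ=4\gamma\Big(\frac1{\rho_0}+\frac1{\rho_1}\Big).
\]
The ratio of these quantities is $\vartheta^2$, which tends to $\kappa(\gamma)$ as $N\to\infty$. \qed

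\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

Put $u_n=\ln V_n$. Operating points without winding are the critical points, in the convex set where $|\varphi_n-\varphi_m|<\pi/2$ on all lines, of
\begin{equation}
E(\bm u,\bm\varphi)=\frac12\sum_eb_e|v_n-v_m|^2-\sum_n\Big(p_n^{\rm set}\varphi_n+\int_0^{u_n}Q_n(e^x)\,dx\Big).
\end{equation}
At every point of this set, the Hessian of $E$ is $H$ with $\alpha_n=-Q_n'(V_n)$. By Lemma~\ref{lem:index}, the stable operating points are the local minima that are nondegenerate modulo the phase shift.

\subsection{Uniqueness under the local bound}

After division by $V_n$, condition \eqref{eq:bound} becomes
\begin{equation}
I_ne^{-u_n}+2\sum_{m\sim n}b_{nm}\exp\big(u_m-u_n-\ln\cos\delta_{nm}\big)\le2\beta_n+2\sum_{m\sim n}b_{nm}.
\end{equation}
The left side is convex. If two operating points satisfy \eqref{eq:bound}, so does the segment between them, and $H\ge0$ there by \eqref{eq:H} and \eqref{eq:Ups}. Thus $E$ is convex on the segment and critical at both ends, hence constant. The direction of the segment is then a null direction of $H$. At a stable point it must be a phase shift. This proves (a).

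\subsection{A corridor at the threshold}

We first build a two-terminal element whose power--angle curve is at a maximum and has a positive third derivative there.

Fix $\delta_0\in(0,\epsilon)$ and let $h=\sec\delta_0-1$. A \emph{corridor} is a path of buses $0,\dots,\ell$ with unit susceptances. Its two ends are linked, with susceptance $\mu$, to two terminals whose voltage magnitudes are held at $1$. The active set points are $-\sin\delta_0$ at bus $0$, $\sin\delta_0$ at bus $\ell$, and zero in between. The inner buses have the law $Q(V)=c+2\mu V-\beta V^2$, with $c$ and $\beta$ determined by
\begin{equation}\label{eq:Qcond}
Q(1)=2(1-\cos\delta_0),\qquad Q'(1)=-4h .
\end{equation}
The end buses have the law $Q(V)/2+\mu(V^2-V)$. Both laws are of the form \eqref{eq:law}.

In the \emph{base state}, all magnitudes are $1$, $\varphi_i=i\delta_0$, and both links have angle zero. It satisfies the power balance at buses $0,\dots,\ell$. The inner buses have $\alpha=\ath=4h$. The end buses have $\ath=2h$ and $\alpha=2h-\mu$.

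With both terminals held fixed, the links cancel the deficit $\mu$ in \eqref{eq:Ups}. The Hessian at the base state is then
\begin{equation}
\sum_{e\in\text{path}}\Big[\sec\delta_0\,(f_e^-)^2+\cos\delta_0\,\big(\psi_e^-+\tan\delta_0\,f_e^+\big)^2\Big]+\mu\psi_0^2+\mu\psi_\ell^2 .
\end{equation}
If it vanishes, then $\bm f$ is constant and $0=\psi_\ell-\psi_0=-2\ell f_0\tan\delta_0$, so $\bm f=\bm\psi=\bm0$. It is therefore positive definite. When the phase difference of the terminals is $\ell\delta_0+x$ with $x$ small, the corridor has a nondegenerate local minimum near the base state. Its energy $W(x)$ is smooth, and $W'(x)$ is the active power that enters through the link at bus $\ell$.

\begin{lem}\label{lem:corridor}
If $\mu>0$ is small enough, and $\ell$ is then large enough, we have $W'(0)=W''(0)=0$, $W'''(0)<0$ and $W''''(0)>0$.
\end{lem}

\begin{proof}
For $\delta$ near $\delta_0$, let $V(\delta)$ be the solution near $1$ of $2V^2(1-\cos\delta)=Q(V)$. Put
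\[
\Pi(\delta)=V(\delta)^2\sin\delta-\sin\delta_0,\qquad
\chi(\delta)=\arcsin\frac{\Pi(\delta)}{\mu V(\delta)} .
\]
Implicit differentiation with \eqref{eq:Qcond} gives $V'(\delta_0)=-\frac12\cot\delta_0$. Hence $\Pi(\delta_0)=\Pi'(\delta_0)=0$ and $\chi=O((\delta-\delta_0)^2)$.

Consider the state in which all path buses have magnitude $V(\delta)$, all path lines have angle $\delta$, and both links have angle $\chi(\delta)$. It has
\begin{equation}\label{eq:x}
x/\ell=\delta-\delta_0+2\chi(\delta)/\ell .
\end{equation}
It satisfies every balance equation exactly, except for the reactive balance at the two end buses. There the error is $\mu V(1-\cos\chi)=O(x^4)$. Since the Hessian is invertible, the true minimum lies within $O(x^4)$ of this state. Therefore
\begin{equation}\label{eq:WPi}
W'(x)=\Pi(\delta(x))+O(x^4).
\end{equation}

The function $\Pi$ does not depend on $\ell$, and it depends smoothly on $\mu$, including at $\mu=0$. There $V^2=(\sec\delta_0-\cos\delta_0)/(\sec\delta_0-\cos\delta)$, and so
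\[
\Pi'(\delta)=\sin\delta_0\tan\delta_0\,\frac{\sec\delta_0\cos\delta-1}{(\sec\delta_0-\cos\delta)^2},\qquad
\Pi''(\delta_0)=-\frac1{\sin\delta_0},\qquad
\Pi'''(\delta_0)=\frac3{\sin\delta_0\tan\delta_0}.
\]
These two signs persist for small $\mu>0$. Fix such a $\mu$. As $\chi$ does not depend on $\ell$, equations \eqref{eq:x} and \eqref{eq:WPi} give $\ell^2W'''(0)=\Pi''(\delta_0)$, and $\ell^3W''''(0)\to\Pi'''(\delta_0)$ as $\ell\to\infty$.
\end{proof}

Fix $\mu<2h\epsilon$ and $\ell$ as in the lemma. In the base state, every corridor bus then satisfies $\alpha>(1-\epsilon)\ath>0$.

\subsection{Two corridors in series}

Connect two corridors in series, with terminals $a,o$ and $o,z$. Hold $\varphi_z-\varphi_a=2(\ell\delta_0+\eta)$. Give $o$ the active set point zero and leave its phase $\varphi_o=\varphi_a+\ell\delta_0+\eta+\xi$ free. After eliminating the corridor variables, the energy is $W(\eta+\xi)+W(\eta-\xi)$. Its derivative in $\xi$ is $\xi F(\eta,\xi)$, where $F$ is smooth and even in $\xi$, and
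\begin{equation}
F(\eta,\xi)=2W'''(0)\,\eta+\tfrac13W''''(0)\,\xi^2+O\big(\eta^2+|\eta|\xi^2+\xi^4\big).
\end{equation}
By Lemma~\ref{lem:corridor}, for small $\eta>0$ there are two zeros $\pm\xi_0$ of $F$, of order $\sqrt\eta$, at which $\xi\,\partial_\xi F>0$. They give two nondegenerate local minima of the energy in all free variables.

Both minima tend to the base state as $\eta\to0$. Fix $\eta$ so small that both satisfy the inequalities of Theorem~\ref{thm:unique}(b) strictly on the corridors, and that $\delta_1:=\delta_0+\eta/\ell<\epsilon$.

\subsection{Assembling the grid}

It remains to replace the held quantities by lines and devices. Join $a$ to $z$ by a path of $2\ell$ lines of susceptance $B$, and give $z$ and $a$ the active set points $B\sin\delta_1$ and $-B\sin\delta_1$. The inner buses of this path have set point zero. Take $k$ copies of the resulting ring, and join bus $z$ of each ring to bus $a$ of the next by a line of susceptance $B$. The grid is planar, has maximum degree at most three, and has $(4\ell+4)k$ buses.

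Call the terminals and the new buses \emph{stiff}. In their reference state all magnitudes are $1$, the new paths have line angles $\delta_1$, and the lines between rings have angle zero. Let $B\hat q_n$ be the reactive power that a stiff bus sends into the new lines in this state. Give the bus the law $Q_n(V)=B(\hat q_n+1-V^2)$.

Fix the phase of the first bus $a$. The energy is $E=E_0(\bm x,\bm y)+BE_1(\bm y)$. Here $\bm y$ consists of the log-magnitudes of the stiff buses and their phases other than the $\varphi_o$, and $\bm x$ consists of the remaining variables. The reference state $\bm y_0$ is a critical point of $E_1$. It is a nondegenerate minimum by \eqref{eq:H} and \eqref{eq:Ups}, because $E_1$ has droop $2$ and $\ath\le4(\sec\delta_1-1)<1$. By the previous subsection, $E_0(\cdot,\bm y_0)$ has $2^k$ distinct nondegenerate local minima.

Apply the implicit function theorem to the equations
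\[
\partial_{\bm x}E_0=0,\qquad\partial_{\bm y}E_1+B^{-1}\partial_{\bm y}E_0=0
\]
at $B^{-1}=0$. For large $B$, each of the $2^k$ minima continues to a critical point of $E$. Its Hessian is positive definite, since the $\bm x$ block is positive definite and the $\bm y$ block grows in proportion to $B$. The strict inequalities on the corridors persist by continuity. The stiff buses have $\alpha_n=(2+o(1))B$ and $\ath_n<B$, and their magnitudes and line angles tend to the reference values. This proves (b), with $C=4\ell+4$. \qed

\end{document}
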